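# Stability of Regularization-Based Continual Learning: the Price of an Accurate Hessian

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularization-based continual learning replaces the loss of each past task by a quadratic model. Existing guarantees improve with the accuracy of the Hessian in this model, but they also depend on how far the parameters travel, which they do not control. We show that over many tasks these two factors conflict.

Consider convex, $\mu$-smooth tasks with $\rho$-Lipschitz Hessians, $\rho>0$, and a common minimizer. If the Hessian error is always at most $\delta<\mu/2$, then, however the approximations are chosen, the average loss grows polynomially along some task sequence. The threshold is sharp, because the constant guess $(\mu/2)I$ is stable. Early stopping does not prevent the divergence. For $m$-strongly convex tasks, the sharp threshold for stability at all regularization strengths is $(\mu-m)/2-\sqrt{m\mu}$.

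For small $\delta$, the largest initial distance from which a learner can remain bounded is of order $\delta/\rho$. Exact Hessians therefore diverge from every nonzero distance, while discarding small eigenvalues gives a guarantee for any number of tasks. Finally, we give a sufficient and necessary condition for the stability of an arbitrary sequence of quadratic regularizers. It implies that a fixed penalty, up to scalar factors, is the only globally stable rule for turning Hessians into importance matrices.

## 1 Introduction

A model trained on tasks one after another tends to lose what it learned earlier. Regularization-based methods counter this with a quadratic penalty that stands in for the old tasks (Kirkpatrick et al., 2017; Ritter et al., 2018). Their appeal is that the penalty can be updated indefinitely without storing data.

Yin et al. (2020) unified these methods by reading the penalty as a sum of second-order Taylor expansions, taken at the end of each task. For convex tasks, they bound the excess loss by terms of the form

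$$\delta\cdot(\text{distance})^2+\rho\cdot(\text{distance})^3,$$

where $\delta$ is the Hessian error and $\rho$ bounds the third derivative. This supports the common view that a more accurate Hessian gives a better learner.

However, the distances in this bound are produced by the algorithm. Each approximation moves the next expansion point, which changes the next approximation. The bound says nothing about a long task sequence unless this feedback is stable. We determine when it is, in the favorable case where a single parameter vector minimizes every task. Our contributions are as follows.

- We find the exact accuracy threshold for stability (Theorem 1). On convex tasks, **every learner whose worst-case Hessian error beats that of the best constant guess diverges on some task sequence**. The learner may use unlimited memory and computation to choose its approximations.
- We show that the best possible radius of stability is of order $\delta/\rho$ (Theorem 2). Spectral truncation attains it and gives a loss bound in terms of the initial distance alone.
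- We show that the divergence persists when each task is trained for a fixed number of gradient steps (Proposition 2).
- We characterize the stable sequences of quadratic regularizers (Theorem 3). It follows that the penalty of a stable Hessian-based learner must converge to a fixed shape (Theorem 4).

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|x\|_M^2=x^\top Mx$. The dimension is any $d\ge2$.

## 2 Related Work

**Regularization-based continual learning.** The closest work is Yin et al. (2020), whose assumptions we adopt. Our results are consistent with their bounds and show that the distances in those bounds can diverge. Huszár (2017) showed that recursive Taylor expansion yields a single penalty centered at the latest iterate.

Much subsequent theory concerns linear regression (Evron et al., 2022; Zhao et al., 2024; Li et al., 2025; Levinstein et al., 2025). There $\rho=0$, and exact Hessians reproduce joint training. Heckel (2022) proves guarantees for sketched Jacobians and shows that a poor diagonal approximation can cause forgetting. Beyond quadratic losses, Nair et al. (2026) use quadratic upper bounds, and Lee et al. (2026) give statistical guarantees for a one-pass approximate Bayesian method. To our knowledge, it was not known that accuracy itself forces divergence.

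**Stability of variable-metric methods.** Proximal methods with a changing metric are usually analyzed under a summable-variation condition on the metric (Parente et al., 2008; Combettes and Vũ, 2013). Reddi et al. (2018) showed that an oscillating metric can prevent Adam from converging. For smooth losses, Theorem 3 gives a condition for stability that is weaker than summable variation and is also necessary.

Several of our tools are classical. Theorem 1(a) uses the angle argument for products of positive matrices (Strang, 1962; Gustafson, 1968). Theorem 2 uses the energy function of recursive least squares (Goodwin and Sin, 1984) and an inequality of Glaeser (1963). Theorem 3 uses extremal norms (Rota and Strang, 1960) and the second-moment ellipsoid of a norm (see Matveev and Troyanov, 2012).

## 3 Problem Formulation

Fix $0\le m<\mu$ and $\rho>0$. Let $\mathcal L(m,\mu,\rho)$ be the class of twice differentiable functions $L:\mathbb R^d\to\mathbb R$ satisfying

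$$mI\preceq\nabla^2L(w)\preceq\mu I,\qquad \|\nabla^2L(w)-\nabla^2L(w')\|\le\rho\|w-w'\|\qquad\text{for all }w,w'.$$

**Assumption 1.** The task losses $L_1,L_2,\ldots$ belong to $\mathcal L(m,\mu,\rho)$ and have a common minimizer $w^*$, with $L_k(w^*)=0$.

The learner starts at $\widehat w_0$ and outputs $\widehat w_k$ after task $k$. We write

$$e_k=\widehat w_k-w^*,\qquad D=\|e_0\|,\qquad F_K(w)=\frac1K\sum_{k=1}^KL_k(w).$$

The goal is to keep $F_K(\widehat w_K)$ small. There is no noise and no conflict between tasks. Even a learner that never moves has $F_K\le\mu D^2/2$.

## 4 Regularization-Based Learners and Their Stability

Let $g_k=\nabla L_k(\widehat w_k)$ and $P_k=\nabla^2L_k(\widehat w_k)$. After task $k$, the learner chooses an approximation $H_k$ of $P_k$ with $0\preceq H_k\preceq\mu I$ and forms

$$S_k(w)=\frac\alpha2\|w-\widehat w_0\|^2+\sum_{j=1}^k\Big(L_j(\widehat w_j)+g_j^\top(w-\widehat w_j)+\frac\lambda2\|w-\widehat w_j\|_{H_j}^2\Big).$$

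Here $\alpha>0$ is a prior weight and $\lambda>0$ is the regularization strength. For $\lambda=1$, the sum is the surrogate analyzed by Yin et al. (2020).

Except in Section 5.3, $\widehat w_k$ minimizes $S_{k-1}+L_k$. Then $\nabla S_k(\widehat w_k)=0$ for every $k$, so

$$\widehat w_k=\arg\min_w\ L_k(w)+\tfrac12\|w-\widehat w_{k-1}\|_{A_{k-1}}^2,\qquad\text{that is,}\qquad e_{k-1}=e_k+A_{k-1}^{-1}g_k,\tag{1}$$

where

$$A_k=\alpha I+\lambda\sum_{j\le k}H_j.\tag{2}$$

**Definition 1.** A learner is *$\delta$-accurate* if it always ensures $\|H_k-P_k\|\le\delta$.

The choice of $H_k$ is otherwise unrestricted. It may depend on the entire functions $L_1,\ldots,L_k$, and even on $w^*$. We take learners to be deterministic. The constructions of Section 5 also work against randomized learners if each task may depend on earlier choices.

**Definition 2.** A learner is *stable* if there is a constant $\Lambda$ such that $\|e_K\|\le\Lambda(1+\|e_0\|)$ for all $K$, all $w^*$ and all task sequences. It *diverges from distance $D$ with exponent $p>0$* if, for every $w^*$ at distance $D$ from $\widehat w_0$, some infinite task sequence satisfying Assumption 1 gives

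$$\liminf_{K\to\infty}K^{-p}F_K(\widehat w_K)>0.$$

## 5 Accuracy Analysis

An accurate learner has to follow the curvature at its current position. For a nonquadratic loss, this curvature can differ from the average curvature between that position and $w^*$. Each update decreases the error in the current metric $A_{k-1}$, but the tasks can rotate the metric so that the error spirals outward. We now determine when this is possible. Throughout, let

$$c=\frac{\mu+m}2,\qquad r=\frac{\mu-m}2,\qquad\text{so that}\quad c^2=r^2+m\mu.$$

### 5.1 A Sharp Threshold for the Hessian Error

**Theorem 1 (accuracy threshold).** *Let $\delta\ge0$ and*

$$\delta^*=\frac{\mu-m}2-\sqrt{m\mu}.$$

*(a) If $\delta\ge\delta^*$, some $\delta$-accurate learner satisfies $\|e_k\|\le\|e_{k-1}\|$ for all $k$, all $\alpha,\lambda>0$ and all task sequences.*

*(b) If $\delta<\delta^*$, there is $\lambda_0\ge0$ with the following property. For all $\lambda>\lambda_0$ and $\alpha>0$, there are $p>0$ and $D_0$ such that every $\delta$-accurate learner diverges with exponent $p$ from every distance $D\ge D_0$. If $m=0$, one can take $\lambda_0=0$.*

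We prove Theorem 1 in Appendix A. For convex tasks, the threshold is $\mu/2$ at every strength. This is the error of the guess $H_k=(\mu/2)I$, which ignores the task. For $\delta=0$, the theorem says that exact Hessians are stable at all strengths if and only if $\mu/m\le3+2\sqrt2$.

Part (b) follows from an explicit condition.

**Proposition 1.** *Suppose that $\zeta=\sigma+i\omega$, with $\sigma,\omega>0$, satisfies*

$$c\,|1+\lambda\zeta|-\lambda|\zeta|\Big(\frac r{\sqrt{1+4\omega^2}}-\delta\Big)<r.\tag{3}$$

*Then every $\delta$-accurate learner diverges with exponent $2\sigma$ from every distance $D\ge C\mu/\rho$. The constant $C$ depends only on $m/\mu$, $\delta/\mu$, $\lambda$, $\zeta$ and an upper bound on $\mu/\alpha$. The restriction $H_k\preceq\mu I$ is not needed.*

We prove Proposition 1 in Appendix B. Consider the plain Taylor method, with $\lambda=1$ and $\delta=0$. For $m=0$, condition (3) holds at $\zeta=0.4+0.15i$, so the average loss can grow like $K^{0.8}$. For $\mu/m=11$, it holds at $\omega=0.4$ and small $\sigma$. Thus the method can also diverge on well-conditioned tasks.

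### 5.2 Radius of Stability

Taylor expansions are meant to be used locally, so one may hope that a small initial distance prevents divergence. It does so only if the Hessian is allowed to be inaccurate. Define the *truncated learner* by obtaining $H_k$ from $P_k$ by setting all eigenvalues at most $\delta$ to zero. This learner is $\delta$-accurate.

**Theorem 2 (radius).** *Let $m=0$.*

*(a) If $\lambda\le1$ and $D\le\delta/(25\rho)$, the truncated learner satisfies, for every $K$,*

$$\|e_K\|\le D,\qquad F_K(\widehat w_K)\le\frac{\alpha D^2}{2\lambda K}+\delta D^2.$$

*(b) For every $\lambda>0$, there are $C_\lambda,p_\lambda>0$ such that, if $0\le\delta\le\min\{\mu/4,\alpha\}$, every $\delta$-accurate learner diverges with exponent $p_\lambda$ from every distance $D>C_\lambda\delta/\rho$.*

We prove Theorem 2 in Appendix C. With exact Hessians, divergence is possible from every $D>0$, however small $\rho>0$ is. Truncating at $\delta=25\rho D$ instead gives loss $O(\alpha D^2/(\lambda K)+\rho D^3)$ for all $K$. Up to constants, the region of stability is the one in which the term $\delta D^2$ dominates the term $\rho D^3$.

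### 5.3 Early Stopping

Yin et al. (2020) train each task by gradient descent and suggest that early stopping can limit the effect of approximation error. Suppose accordingly that $\widehat w_k$ is obtained from $\widehat w_{k-1}$ by $T$ gradient steps with learning rate $\eta$ on $(S_{k-1}+L_k)/k$.

**Proposition 2.** *Let $m=0$, $\delta<\mu/2$, $\alpha,\lambda>0$, $T\ge1$ and $0<\eta<2/(\lambda\mu)$. Every $\delta$-accurate learner trained in this way diverges from all sufficiently large distances, with an exponent independent of $T$ and $\eta$.*

We prove Proposition 2 in Appendix D. It includes their choice $\lambda=1$, $\eta=1/\mu$.

## 6 Sufficient and Necessary Condition for Stability

Practical approximations, such as the diagonal, need not be accurate in operator norm. We therefore drop accuracy altogether. For the next theorem we also drop (2), and run (1) with an arbitrary sequence of matrices.

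For positive definite $A$ and $M$, let $b_+$ and $b_-$ be the largest and smallest eigenvalues of $MA^{-1}$, and set

$$\Delta(A,M)=\big(\sqrt{b_+}-\sqrt{b_-}\big)^2.$$

This vanishes exactly when $A$ is a multiple of $M$. It behaves like the step size times the squared difference between the shapes of $A$ and $M$.

**Theorem 3 (stability criterion).** *For any fixed sequence $A_k\succeq\alpha I$, the following are equivalent.*

*(i) Update (1) is stable on the tasks $\frac12(x^\top(w-w^*))^2$ with $\|x\|^2\le\mu$.*

*(ii) Update (1) is stable on all convex $\mu$-smooth tasks with a common minimizer.*

*(iii) There are matrices $M_1\succeq M_2\succeq\cdots$ with a positive definite limit such that*

$$\sum_{k\ge1}\Delta(A_{k-1},M_k)<\infty.$$

We prove Theorem 3 in Appendix E. Stability thus always has a certificate made of quadratic forms. By contrast, a general stable switched linear system need not have a common quadratic Lyapunov function (Dayawansa and Martin, 1999). The criterion also permits shapes of infinite total variation. For instance, it holds for $A_k=(k+1)(I+E_k)$ whenever $\|E_k\|\le1/\log(k+3)$.

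Return now to (2). Call a learner *Hessian-based* if $H_k$ is a function of $P_1,\ldots,P_k$. The function is arbitrary and may depend on $k$.

**Theorem 4 (rigidity).** *Let $m=0$, and fix $\rho,\alpha,\lambda>0$.*

*(a) Suppose that a Hessian-based learner is stable. For every sequence $0\prec P_k\prec\mu I$, the resulting matrices $A_k$ satisfy Theorem 3(iii), and $A_k/\|A_k\|$ converges to a positive definite matrix.*

*(b) If a rule $H_k=\Phi(P_k)$ is stable, there are a fixed $M\succ0$ and scalars $\gamma(P)\ge0$ such that $\Phi(P)=\gamma(P)M$ for all $0\prec P\prec\mu I$. Conversely, every learner that uses only nonnegative multiples of a fixed $M\succ0$ is stable.*

We prove Theorem 4 in Appendix F. Part (b) excludes the full Hessian, its diagonal, its block diagonal, and every damped version of these.

## 7 Conclusions

On nonquadratic convex tasks, nontrivial Hessian accuracy is incompatible with global stability. The two can be reconciled locally, on a radius of order $\delta/\rho$, by discarding small eigenvalues.

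These are worst-case results, and they do not say how often divergence occurs on benchmarks. They concern the surrogate that retains its gradient terms. For strongly convex tasks, the threshold at one fixed strength remains open. With exact Hessians and $\lambda=1$, we have placed the critical condition number between $3+2\sqrt2$ and $11$.

## References

- P. L. Combettes and B. C. Vũ. Variable metric quasi-Fejér monotonicity. *Nonlinear Analysis*, 2013.
- W. P. Dayawansa and C. F. Martin. A converse Lyapunov theorem for a class of dynamical systems which undergo switching. *IEEE Trans. Automatic Control*, 1999.
- I. Evron, E. Moroshko, R. Ward, N. Srebro, and D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? *COLT*, 2022.
- G. Glaeser. Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier*, 1963.
- G. C. Goodwin and K. S. Sin. *Adaptive Filtering Prediction and Control*. Prentice-Hall, 1984.
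- K. Gustafson. The angle of an operator and positive operator products. *Bull. AMS*, 1968.
- R. Heckel. Provable continual learning via sketched Jacobian approximations. *AISTATS*, 2022.
- F. Huszár. On quadratic penalties in elastic weight consolidation. arXiv:1712.03847, 2017.
- J. Kirkpatrick et al. Overcoming catastrophic forgetting in neural networks. *PNAS*, 2017.
- J. Lee, J. Choi, D. Kim, and M. Chae. Bayesian online learning in the one-pass regime: Frequentist validity and uncertainty quantification. arXiv:2604.27442, 2026.
- R. Levinstein et al. Optimal rates in continual linear regression via increasing regularization. *NeurIPS*, 2025.
- H. Li, J. Wu, and V. Braverman. Memory-statistics tradeoff in continual learning with structural regularization. arXiv:2504.04039, 2025.
- V. S. Matveev and M. Troyanov. The Binet–Legendre metric in Finsler geometry. *Geometry & Topology*, 2012.
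- S. Nair, A. Eryilmaz, and J. Liu. PMF-CL: Pareto-minimal-forgetting continual learner for conflicting tasks. arXiv:2605.19145, 2026.
- L. A. Parente, P. A. Lotito, and M. V. Solodov. A class of inexact variable metric proximal point algorithms. *SIAM J. Optimization*, 2008.
- S. J. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.
- H. Ritter, A. Botev, and D. Barber. Online structured Laplace approximations for overcoming catastrophic forgetting. *NeurIPS*, 2018.
- G.-C. Rota and G. Strang. A note on the joint spectral radius. *Indag. Math.*, 1960.
- G. Strang. Eigenvalues of Jordan products. *Amer. Math. Monthly*, 1962.
- D. Yin, M. Farajtabar, A. Li, N. Levine, and A. Mott. Optimization and generalization of regularization-based continual learning: a loss approximation viewpoint. arXiv:2006.10974, 2020.
- X. Zhao, H. Wang, W. Huang, and W. Lin. A statistical theory of regularization-based continual learning. *ICML*, 2024.

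# Appendix

We translate so that $w^*=0$, and write $n_k=k+\alpha/(\lambda c)$. Then (2) becomes

$$A_k=\lambda n_kcI+\lambda\sum_{j\le k}(H_j-cI).\tag{4}$$

## A Proof of Theorem 1

**(a)** Obtain $H_k$ by clipping the eigenvalues of $P_k$ to $[c-\sqrt{m\mu},\,c+\sqrt{m\mu}]$. The error is at most $\max\{\delta^*,0\}\le\delta$.

If $g_k=0$, then $e_k=e_{k-1}$, so assume $g_k\ne0$. For nonzero vectors and $s\le c$, the inequality $\|y'-cy\|\le s\|y\|$ implies $\angle(y,y')\le\arcsin(s/c)$. By (4), $A_{k-1}$ is a positive multiple of $cI+E$ with $\|E\|\le\sqrt{m\mu}$. Also $g_k=\int_0^1\nabla^2L_k(te_k)e_k\,dt$, so $\|g_k-ce_k\|\le r\|e_k\|$. Therefore

$$\angle(A_{k-1}^{-1}e_k,\,g_k)\le\arcsin\frac{\sqrt{m\mu}}c+\arcsin\frac rc=\frac\pi2.$$

Thus $e_k^\top A_{k-1}^{-1}g_k\ge0$, and (1) gives $\|e_{k-1}\|\ge\|e_k\|$.

**(b)** By continuity and Proposition 1, it suffices to verify (3) with $\sigma=0$ and some $\omega>0$.

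If $m=0$, then $c=r$, and the left side of (3) is $r-\lambda\omega(r-\delta)+O(\omega^2)$. A small $\omega$ works for every $\lambda>0$.

If $m>0$, take $\omega=u/\lambda$ with $u=(r-\delta)/\sqrt{c^2-(r-\delta)^2}$. As $\lambda\to\infty$, the left side tends to

$$c\sqrt{1+u^2}-u(r-\delta)=\sqrt{c^2-(r-\delta)^2}.$$

This is less than $r$ because $r-\delta>\sqrt{m\mu}$. ∎

## B Proof of Proposition 1

Far from the minimizer, the gradient and the Hessian of a task can be prescribed independently.

**Lemma 1.** *There is an absolute constant $C_1$ with the following property. Let $0<\varepsilon\le r$, let $P$ be symmetric, and suppose that*

$$\|P-cI\|\le r-\varepsilon,\qquad\|g-ce\|\le(r-\varepsilon)\|e\|,\qquad\|e\|\ge\frac r\rho\exp(C_1r/\varepsilon).$$

*Then some $L\in\mathcal L(m,\mu,\rho)$ has $\min L=L(0)=0$, has $\nabla L(e)=g$, and has Hessian $P$ throughout the ball of radius $\exp(-C_1r/\varepsilon)\|e\|$ around $e$.*

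We prove Lemma 1 in Appendix B.1. We design a trajectory in logarithmic time and then choose tasks that force the learner to follow it.

**Step 1: the trajectory.** We construct Lipschitz, piecewise smooth functions $\nu,\beta:[0,\infty)\to\mathbb C$. They start at $\nu(0)=-1$, $\beta(0)=0$ and are eventually constant, with final value $\nu=\lambda\zeta$. For some $\varepsilon>0$, they satisfy

$$J(\nu,\beta):=|c(1+\nu)+r\beta\bar\nu|+\delta|\nu|\le r-2\varepsilon,\tag{5}$$

$$r\,\big|\beta\,(1+2i\operatorname{Im}\nu/\lambda)+\beta'\big|\le r-\varepsilon.\tag{6}$$

Choose $a<(1+4\omega^2)^{-1/2}$ such that $c|1+\lambda\zeta|-\lambda|\zeta|(ra-\delta)<r$. This forces $ra>\delta$. The path has two legs.

On the second leg, $\nu=x+i\lambda\omega$, where $x$ runs from $0$ to $\lambda\sigma$. Define $\beta$ by

$$\beta\bar\nu=-a|\nu|\frac{1+\nu}{|1+\nu|}.$$

Then $|\beta|=a$ and $J=c|1+\nu|-(ra-\delta)|\nu|$. This is nondecreasing in $x$, because $(1+x)/|1+\nu|\ge x/|\nu|$. Hence $J<r$ on the whole leg. Call its starting point $(\nu_1,\beta_1)$.

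On the first leg, $\tau$ runs from $0$ to $1$, with $\nu=-(1-\tau)+\tau\nu_1$ and $\beta\bar\nu=\tau\beta_1\bar\nu_1$. Since $\nu_1$ is purely imaginary, $\nu\ne0$ and $|\nu|\ge\tau|\nu_1|$. Thus $|\beta|\le a$. Since $1+\nu=\tau(1+\nu_1)$,

$$J(\nu,\beta)\le\tau J(\nu_1,\beta_1)+(1-\tau)\delta<r.$$

On both legs, $|\beta(1+2i\operatorname{Im}\nu/\lambda)|\le a\sqrt{1+4\omega^2}<1$. Traversing them slowly enough gives (5) and (6). Now define

$$z(t)=\exp\Big(\frac1\lambda\int_0^t\nu\Big),\qquad\xi=\beta z/\bar z,\qquad s=\xi+\xi'.$$

By (6), $r|s|\le r-\varepsilon$. The total variation of $s$ on $[0,t]$ is $O(1+t)$, and $\inf_t|z(t)|>0$.

**Step 2: the tasks.** Let the first $k_1$ tasks be $\frac c2\|w\|^2$, with $k_1$ to be chosen. By (1),

$$R:=\|e_{k_1}\|\ge(1+c/\alpha)^{-k_1}D.$$

Identify a two-dimensional subspace containing $e_{k_1}$ with $\mathbb C$, so that $e_{k_1}=R$. For $b\in\mathbb C$, let $[b]$ act as $y\mapsto b\bar y$ on this plane and as zero on its orthogonal complement. It is a symmetric matrix of norm $|b|$.

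For $k>k_1$, put $t_k=\log(n_k/n_{k_1})$ and prescribe

$$e_k=Rz(t_k),\qquad P_k=cI+r[s(t_k)],\qquad g_k=-A_{k-1}(e_k-e_{k-1}).$$

If a task has gradient $g_k$ and Hessian $P_k$ at this point $e_k$, then $e_k$ is the unique minimizer in (1). We show by induction that Lemma 1 supplies such a task.

The derivative of $n\mapsto n\,\xi(\log(n/n_{k_1}))$ is $s(\log(n/n_{k_1}))$, and $\xi(0)=0$. Comparing a sum with an integral gives

$$\sum_{k_1<j<k}s(t_j)=n_k\xi(t_k)+O(1+t_k).$$

Moreover, $(1+t_k)/n_k\le1/n_{k_1}\le1/k_1$. Thus (4) and $\delta$-accuracy give, whatever the learner has chosen,

$$\frac{A_{k-1}}{\lambda n_k}=cI+r[\xi(t_k)]+E_k,\qquad\|E_k\|\le\delta+O(1/k_1).\tag{7}$$

Since $\nu$ is bounded and Lipschitz,

$$\lambda n_k(e_k-e_{k-1})=\big(\nu(t_k)+O(1/n_k)\big)e_k.\tag{8}$$

At time $t_k$ we have $[\xi](\nu e_k)=\beta\bar\nu e_k$. Combining (5), (7) and (8), we obtain

$$\|g_k-ce_k\|\le\big(J(\nu,\beta)+O(1/k_1)\big)\|e_k\|\le(r-\varepsilon)\|e_k\|\tag{9}$$

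once $k_1$ is large enough.

By homogeneity, the path, the ratio $\varepsilon/r$ and $k_1$ depend only on $m/\mu$, $\delta/\mu$, $\lambda$ and $\zeta$. Since $\|e_k\|\ge R\inf|z|$, the last hypothesis of Lemma 1 holds whenever $D\ge C\mu/\rho$, with $C$ as in the statement. This completes the induction.

**Step 3: the loss.** For large $K$, $\|e_K\|$ is a constant multiple of $n_K^\sigma$. For $(1-\theta)K\le k\le K$, with $\theta$ small, we have $e_k=(n_k/n_K)^\zeta e_K$. By (9), $\|g_k\|\ge\varepsilon\|e_k\|$. Hence, for a sufficiently small fixed $\theta>0$,

$$\|\nabla L_k(e_K)\|\ge\varepsilon\|e_k\|-\mu\|e_K-e_k\|\ge\tfrac\varepsilon2\|e_K\|.$$

A nonnegative $\mu$-smooth function satisfies $L\ge\|\nabla L\|^2/(2\mu)$. Therefore $F_K(e_K)\ge\theta\varepsilon^2\|e_K\|^2/(8\mu)$, which is of order $K^{2\sigma}$. ∎

### B.1 Proof of Lemma 1

There is a symmetric $G$ with $Ge=g$ and $\|G-cI\|\le r-\varepsilon$: add to $cI$ a suitable multiple of a reflection.

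Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $\tau=C_1r/\varepsilon$, and set $\kappa(y)=\chi(\tau^{-1}\log(\|e\|/\|y\|))$, with $\kappa(0)=1$. For $j=1,2,3$ we have $\|\nabla^j\kappa(y)\|\le C/(\tau\|y\|^j)$, with $C$ absolute. These derivatives vanish unless $\exp(-\tau)\|e\|<\|y\|<\|e\|$. Define

$$L(w)=\tfrac12w^\top Gw+\tfrac12\kappa(w-e)\,(w-e)^\top(P-G)(w-e).$$

Since $\|P-G\|\le2r$, the Hessian of $L$ is within $C'r/\tau$ of $(1-\kappa)G+\kappa P$. Its third derivative has norm at most $C'r\exp(\tau)/(\tau\|e\|)$, where $C'$ is absolute. For $C_1\ge\max\{C',1\}$, these two bounds are at most $\varepsilon$ and $\rho$. Hence $L\in\mathcal L(m,\mu,\rho)$.

Finally, $\kappa$ and $\nabla\kappa$ vanish at $-e$, so $L(0)=0$ and $\nabla L(0)=0$. The claims at $e$ hold because $\kappa(y)=1$ for $\|y\|\le\exp(-\tau)\|e\|$. ∎

## C Proof of Theorem 2

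**(a)** The case $D=0$ is trivial, so assume $\delta>0$. The key is that truncation cannot greatly overestimate the curvature toward the minimizer.

**Lemma 2.** *Let $L\in\mathcal L(0,\mu,\rho)$ be minimized at $0$, and let $\rho\|e\|\le\delta/25$. Let $g=\nabla L(e)$, and let $H$ be the truncation of $P=\nabla^2L(e)$ at level $\delta$. Then $e^\top He\le2g^\top e$.*

We prove Lemma 2 in Appendix C.1. Put $V_k=\|e_k\|_{A_k}^2$. By (1),

$$V_{k-1}\ge\|e_k\|_{A_{k-1}}^2+2g_k^\top e_k.\tag{10}$$

Suppose that $V_{k-1}\le\alpha D^2$, as holds for $k=1$. Since $g_k^\top e_k\ge0$ and $A_{k-1}\succeq\alpha I$, we get $\|e_k\|\le D$. Lemma 2 then applies and gives

$$V_k\le V_{k-1}-2g_k^\top e_k+\lambda e_k^\top H_ke_k\le V_{k-1}.$$

By induction, $\|e_k\|\le D$ and $V_k\le\alpha D^2$ for all $k$.

On the segment from $0$ to $e_K$, we have $\nabla^2L_k\preceq H_k+(\delta+2\rho D)I$. Taylor's formula at $0$ yields

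$$F_K(e_K)\le\frac{V_K}{2\lambda K}+\frac{\delta+2\rho D}2D^2\le\frac{\alpha D^2}{2\lambda K}+\delta D^2.$$

**(b)** Let $\mu'>0$ satisfy $4\delta\le\mu'\le\min\{\mu,4\alpha\}$. On the subclass $\mathcal L(0,\mu',\rho)$, the learner is $(\mu'/4)$-accurate. As shown in Appendix A, (3) holds for this subclass with some $\zeta$ depending only on $\lambda$. Since $\mu'/\alpha\le4$, Proposition 1 gives divergence from all $D\ge C\mu'/\rho$, where $C$ depends only on $\lambda$. Take $\mu'=4\delta$ if $\delta>0$, and take $\mu'$ sufficiently small if $\delta=0$. ∎

### C.1 Proof of Lemma 2

For $t\in[0,1]$, consider

$$\phi_t(y)=e^\top\big(\nabla L(y+e)-\nabla L(y+te)\big).$$

By convexity, $\phi_t\ge0$ everywhere and $\phi_t(0)\le g^\top e$. The gradient of $\phi_t$ is $2\rho\|e\|$-Lipschitz. The gradient bound for nonnegative smooth functions gives

$$\|(P-\nabla^2L(te))e\|^2=\|\nabla\phi_t(0)\|^2\le4\rho\|e\|\,g^\top e.$$

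Let $G=\int_0^1\nabla^2L(te)\,dt$. Then $Ge=g$ and $0\preceq G\preceq P+\frac12\rho\|e\|I$. Averaging over $t$ gives $\|Pe-g\|^2\le4\rho\|e\|\,g^\top e$.

Let $N$ be the square root of the pseudoinverse of $H$. Then $\|N\|^2\le1/\delta$ and $\|NPN\|\le1$, so

$$\|Ng\|^2\le\|NGN\|\,e^\top Ge\le1.02\,g^\top e.$$

Consequently,

$$\sqrt{e^\top He}=\|NPe\|\le\|N(Pe-g)\|+\|Ng\|\le\big(0.4+\sqrt{1.02}\big)\sqrt{g^\top e}\le\sqrt{2g^\top e}.\qquad∎$$

## D Proof of Proposition 2

Choose $\zeta$ as in Appendix A and use the trajectory of Appendix B. Constants in this proof may depend on all fixed parameters.

Put $v_k=e_k-e_{k-1}$ and $q_k=\nabla S_k(e_k)$. The residual $q_k$ is no longer zero, and it satisfies

$$g_k=-A_{k-1}v_k+q_k-q_{k-1}.\tag{11}$$

Define

$$Q_k=\frac{A_{k-1}+P_k}k,\qquad\Gamma(Q)=\eta\sum_{j=0}^{T-1}(I-\eta Q)^j,\qquad f(Q)=(I-\eta Q)^T\,\Gamma(Q)^{-1}.$$

For large $k$, the spectrum of $\eta Q_k$ lies in a fixed compact subinterval of $[0,2)$. On such matrices, $\Gamma^{-1}$ and $f$ are bounded and Lipschitz. Also $f(Q)+Q=\Gamma(Q)^{-1}$.

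**Following the trajectory.** For $k>k_1$, prescribe $e_k$ and $P_k$ as before. Set $q_k=-f(Q_k)kv_k$ and define $g_k$ by (11).

Suppose first that $L_k$ is quadratic, with Hessian $P_k$ and gradient $g_k$ at $e_k$. The gradient of $S_{k-1}+L_k$ at $e_{k-1}$ is then

$$q_k-kQ_kv_k=-\Gamma(Q_k)^{-1}kv_k.$$

The $T$ gradient steps move by $-\Gamma(Q_k)/k$ times this vector, so they end exactly at $e_k$. All inner iterates lie within $O(\|e_k\|/k)$ of $e_k$. For large $k_1$, it therefore suffices that $L_k$ be quadratic on the ball in Lemma 1.

By (9) and (11), Lemma 1 applies with $\varepsilon/2$ if $D$ is large and

$$\|q_k-q_{k-1}\|\le\tfrac\varepsilon2\|e_k\|.\tag{12}$$

For $k\ge k_1+2$, the left side is $O(\|e_k\|/k)$, by (8) and $\|Q_k-Q_{k-1}\|=O(1/k)$. It remains to choose the first $k_1$ tasks so that (7) holds, and so that (12) holds at $k=k_1+1$. We take $k_1=k_0+N$.

**The first $k_0$ tasks.** Choose coordinates in which $e_0=D(1,\ldots,1)/\sqrt d$. Let $h$ vanish on $(-\infty,-c/\rho]$ and satisfy $h''(x)=\max\{c-\rho|x|,0\}$. The loss $L^y(w)=\sum_ih(w_i-y_i)$ belongs to $\mathcal L(0,\mu,\rho)$ and has Hessian $cI$ at $y$. Its gradient is bounded uniformly in $w$ and $y$. It is minimized at $0$ if all $y_i\ge c/\rho$.

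Given the past, the result of $T$ gradient steps with task $L^y$ is a bounded continuous function of $y$. By Brouwer's theorem, we can choose $y$ equal to that result, so that $P_k=cI$. After $k_0$ such tasks, all displacements and residuals are bounded independently of $D$. For large $D$, the tasks therefore satisfy Assumption 1, and $\|q_{k_0}\|\le D/2\le\|e_{k_0}\|$.

**The next $N$ tasks.** Let $G=A_{k_0}/(\lambda n_{k_0})$, so that $\|G-cI\|\le\delta<c$. Present the task $\frac12w^\top Gw$ a total of $N$ times. During these tasks, $Q_k=\lambda G+O(N/k_0)$ and

$$q_k=(I-\eta Q_k)^T(q_{k-1}+Ge_{k-1}).$$

The norm of $(I-\eta\lambda G)^T$ is at most a constant $\vartheta<1$. Hence $q_k$ remains $O(\|e_{k_0}\|)$, and $e_k$ changes by a relative amount $O(N/k_0)$. With $Q_k=\lambda G$ and $e_{k-1}=e$ held fixed, the recursion has fixed point $f(\lambda G)e/\lambda$. It follows that

$$\|q_{k_1}-f(\lambda G)e_{k_1}/\lambda\|=O(\vartheta^N+N/k_0)\|e_{k_1}\|.$$

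Since $\nu(0)=-1$, (8) shows that the prescribed $q_{k_1+1}$ is within $O(N/k_0)\|e_{k_1}\|$ of the same vector. These $N$ tasks add only $O(N/k_0)$ to the error in (7).

Choosing $N$, then $k_0$, then $D$ sufficiently large gives (9) for the vector $-A_{k-1}v_k$, together with (12). Step 3 of Appendix B, with $\varepsilon/2$, completes the proof. ∎

## E Proof of Theorem 3

Clearly (ii) implies (i). Write $B_k=A_{k-1}^{-1}$. We use the elementary bounds

$$\Delta\le(b_+-b_-)^2/b_+\le4\Delta.\tag{13}$$

**(iii) implies (ii).** Let $\Delta_k=\Delta(A_{k-1},M_k)$. The matrices $M_k$ and their inverses are uniformly bounded. Hence $M_kB_k=b_+I-E$ with $\|E\|\le C(b_+-b_-)$. Convexity and smoothness give $g_k^\top e_k\ge\|g_k\|^2/\mu$. Thus

$$e_k^\top M_kB_kg_k\ge\frac{b_+}\mu\|g_k\|^2-\|E\|\|e_k\|\|g_k\|\ge-\frac{\mu\|E\|^2}{4b_+}\|e_k\|^2\ge-C'\Delta_k\|e_k\|_{M_k}^2.$$

By (1), for $k\ge2$,

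$$\|e_{k-1}\|_{M_{k-1}}^2\ge\|e_{k-1}\|_{M_k}^2\ge(1-2C'\Delta_k)\|e_k\|_{M_k}^2.$$

The product of these factors from some fixed index onward is positive. Each of the finitely many earlier updates does not increase the error in the norm $\|\cdot\|_{A_{k-1}}$, by (10). This proves stability.

**(i) implies (iii).** We construct extremal norms and take their second moments.

*Step 1: extremal norms.* On a task with input $x$, update $k$ is the linear map

$$U_k=I-\frac{B_kxx^\top}{1+x^\top B_kx}.$$

The input $x=0$ gives the identity. By homogeneity, stability therefore bounds the norm of every product $U_K\cdots U_{k+1}$ by $\Lambda$. Define

$$\psi_k(z)=\tfrac12\sup\|U_K\cdots U_{k+1}z\|^2,$$

where the supremum is over all $K\ge k$ and all inputs. This is half the square of a norm. It satisfies $\frac12\|z\|^2\le\psi_k(z)\le\frac12\Lambda^2\|z\|^2$, and $\|\nabla\psi_k(z)\|\le\Lambda^2\|z\|$ almost everywhere. Moreover, $\psi_{k-1}(z)\ge\psi_k(U_kz)$ for every input. In particular, $\psi_{k-1}\ge\psi_k$.

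Let $\theta=\mu/(1+\mu/\alpha)$. For each unit vector $u$, a suitable multiple of $u$ is an admissible input giving $U_k=I-\theta B_kuu^\top$. Put $y_k(z)=B_k\nabla\psi_k(z)$. By convexity of $\psi_k$,

$$\psi_{k-1}(z)-\psi_k(z)\ge\theta\max_{\|u\|=1}\big(-(y_k^\top u)(u^\top z)\big)=\frac\theta2\big(\|y_k\|\|z\|-y_k^\top z\big).$$

Define $\pi_k(z)\ge0$ by $\pi_k^2=\|y_k\|^2\|z\|^2-(y_k^\top z)^2$. Factoring this difference of squares gives

$$\frac{\pi_k(z)^2}{\|B_k\|}\le\frac{4\Lambda^2}\theta\|z\|^2\big(\psi_{k-1}(z)-\psi_k(z)\big).$$

The right side telescopes. With $I_k=\int\pi_k(z)^2\exp(-\|z\|^2/2)\,dz$, we obtain

$$\sum_kI_k/\|B_k\|<\infty.\tag{14}$$

*Step 2: second moments.* Set

$$\Sigma_k=\int zz^\top\exp(-\psi_k(z))\,dz,\qquad M_k=\Sigma_k^{-1}.$$

The matrices $\Sigma_k$ are positive definite, nondecreasing and bounded. Thus $M_k$ decreases to a positive definite limit.

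Let $W$ be antisymmetric. The vector field $z\mapsto B_kWz$ has divergence $\operatorname{tr}(B_kW)=0$. The function $\psi_k$ is locally Lipschitz and grows quadratically, so integration by parts gives

$$B_kW\Sigma_k-\Sigma_kWB_k=\int(y_k^\top Wz)\,zz^\top\exp(-\psi_k(z))\,dz.$$

Since $Wz\perp z$, we have $|y_k^\top Wz|\le\|W\|\pi_k(z)$. The Cauchy–Schwarz inequality yields

$$\|B_kW\Sigma_k-\Sigma_kWB_k\|^2\le C\|W\|^2I_k.\tag{15}$$

*Step 3: comparing shapes.* The matrix $M_k^{1/2}B_kM_k^{1/2}$ has extreme eigenvalues $b_+$ and $b_-$. Let $u_+,u_-$ be corresponding orthonormal eigenvectors, and choose

$$W=M_k^{1/2}(u_+u_-^\top-u_-u_+^\top)M_k^{1/2}.$$

Then $\|W\|\le\|M_1\|$, and

$$M_k^{1/2}(B_kW\Sigma_k-\Sigma_kWB_k)M_k^{1/2}=(b_+-b_-)(u_+u_-^\top+u_-u_+^\top).$$

By (15), $(b_+-b_-)^2\le C'I_k$. Also $\|B_k\|\le\|\Sigma_k\|\,b_+$. Together with (13), these give $\Delta(A_{k-1},M_k)\le C''I_k/\|B_k\|$, with $C''$ independent of $k$. Now (14) proves (iii). ∎

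## F Proof of Theorem 4

**(a)** Fix the sequence $P_k$, and let $A_k$ be the matrices the learner computes from it. Fix also $K$, a vector $e_0\ne0$, and matrices $0\prec G_k\prec\mu I$. Define the nonzero vectors

$$e_k=(I+A_{k-1}^{-1}G_k)^{-1}e_{k-1},\qquad k\le K.$$

For all large $R$, Lemma 1 supplies tasks with gradient $RG_ke_k$ and Hessian $P_k$ at $Re_k$. Starting from error $Re_0$, the learner follows the points $Re_k$ and computes exactly the matrices $A_k$.

Letting $R\to\infty$ in the definition of stability gives $\|e_K\|\le\Lambda\|e_0\|$. By continuity, this extends to $0\preceq G_k\preceq\mu I$. Hence Theorem 3(i) holds, and so does (iii).

If $A_k$ is bounded, it converges by monotonicity and we are done. Otherwise, let $a_-\le a_+$ be the extreme eigenvalues of $M_k^{-1}A_{k-1}$. Then $a_+\to\infty$, and

$$\Delta(A_{k-1},M_k)\ge\frac1{a_+}\Big(1-\sqrt{a_-/a_+}\Big)^2.$$

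Suppose that $a_-/a_+\le1-\varepsilon$ for infinitely many $k$. The increments of $A_k$ are bounded and $M_k$ converges. So, during the $\lfloor\theta a_+\rfloor$ steps after such an index, both eigenvalues change by at most $(C\theta+o(1))a_+$. For a small fixed $\theta>0$, these steps contribute at least a fixed positive amount to the series in (iii). This contradicts its convergence.

Thus $a_-/a_+\to1$, and $A_k/\|A_k\|\to M/\|M\|$, where $M=\lim M_k\succ0$.

**(b)** If $\Phi$ vanishes on $0\prec P\prec\mu I$, there is nothing to prove. If $\Phi(P)\ne0$, repeating $P$ forever makes the limiting shape proportional to $\Phi(P)$. By (a), $\Phi(P)\succ0$.

Suppose that two nonzero values $\Phi(P)$ and $\Phi(P')$ are not proportional. Alternating $P$ and $P'$ in blocks of rapidly increasing length gives $A_k/\|A_k\|$ two distinct limit points. This contradicts (a), so all values are multiples of one $M\succ0$.

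Conversely, suppose that $A_k=\alpha I+\tau_kM$, where $\tau_k$ is nondecreasing and $\tau_0=0$. Put $a=\alpha/\|M\|$. The matrices

$$N_k=\frac{A_k}{a+\tau_k}=M+\frac{\alpha I-aM}{a+\tau_k}$$

are nonincreasing and dominate $M$. By (10),

$$\|e_k\|_{N_k}\le\|e_k\|_{N_{k-1}}\le\|e_{k-1}\|_{N_{k-1}}.$$

Therefore $\|e_K\|_M^2\le\|e_0\|_{N_0}^2=\|M\|\,\|e_0\|^2$ for every task sequence. ∎
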